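\documentclass[11pt,a4paper]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Uad}{U_{\mathrm{ad}}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title[Strong stationarity under control constraints]{Strong stationarity under control constraints for nonsmooth shear--thickening fluids}
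\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the optimal control of a stationary incompressible fluid whose flow curve has kinks, subject to pointwise convex constraints $u(x)\in K(x)$. De los Reyes and Quiloango derived a strong stationarity system for a piecewise linear flow curve and unconstrained controls. For their model we prove that the sign condition of strong stationarity holds almost everywhere outside the set where the optimal control is a vertex of $K(x)$. No constraint qualification is needed. In particular, local minimizers are strongly stationary under a bound on the Euclidean norm of the force, and also when the force acts in a single direction. The proof replaces the usual density argument by laminates and compensated compactness. It covers general flow curves with power growth and, under a condition that does not involve the kinks, the convective term. The result is sharp: for every closed convex set with a vertex, we construct a problem constrained by translates of this set whose unique global minimizer is not strongly stationary.
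\end{abstract}

\maketitle

\section{Introduction}
When the state equation of an optimal control problem contains a nondifferentiable term, there are several inequivalent substitutes for the Karush--Kuhn--Tucker system. The most selective one is \emph{strong stationarity}. It implies that the cost has a nonnegative derivative in all admissible directions, which is called \emph{B-stationarity}. What separates it from the systems obtained by smoothing is a sign condition for the adjoint state on the \emph{kink set}, the part of the domain where the nonlinearity is not differentiable. The standard proof of this condition goes back to Mignot \cite{Mignot} and requires the linearized states to be dense in the state space. Versions of it have been applied to semilinear and quasilinear equations \cite{MS,CCMW,CNR} and to static plasticity \cite{HMW13}. De los Reyes and Quiloango \cite[Theorem 5.1]{DQ} used it for the shear-thickening model of \cite{DS} with unconstrained distributed controls.

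Control constraints destroy this density in general. For the obstacle problem, strong stationarity then holds under conditions on the bounds and may fail without them \cite{W14}. For nonsmooth semilinear equations, it is known when the kink set meets the closure of the active set of the control constraint in a null set, and under variants of this constraint qualification \cite{Betz23,Betz24,DHPV,NS}. Another option is to aim for a weaker system, such as M-stationarity \cite{HW}.

In this article we show that much more is true for shear-thickening fluids. Call $k$ a \emph{vertex} of a closed convex set $K\subset\R^N$ if the normal cone $N_K(k)$ spans $\R^N$. For the model of \cite{DQ} with arbitrary convex constraints $u(x)\in K(x)$, we prove that every local minimizer $(\bar y,\bar u)$ has an adjoint state $p$ with
\begin{equation}\label{eq:introsign}
\eps\bar y:\eps p\le0\quad\text{at almost every kink point $x$ where $\bar u(x)$ is not a vertex of $K(x)$}
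\end{equation}
(Theorem \ref{th:main} and Corollary \ref{co:model}). Balls, convex bodies with $C^1$ boundary, slabs and lines have no vertices. For these sets strong stationarity always holds, even if the constraint is active everywhere. For boxes, the sign condition holds wherever at least one component of the control is inactive. Vertices cannot be allowed (Theorem \ref{th:sharp}). For $K(x)=\R^N$ we recover \cite[Theorem 5.1]{DQ}, with its integral inequality replaced by pointwise relations.

Our setting is the more general problem
\begin{subequations}\label{eq:P}
\begin{align}
&\min_{(y,u)\in W\times U}\ J(y,u)\\
&\text{subject to}\notag\\
&\int_\Omega\sigma(\eps y):\eps v+\varrho\int_\Omega\big((y\cdot\nabla)y\big)\cdot v=\int_\Omega u\cdot v\qquad\forall v\in W,\label{eq:state}\\
&u\in\Uad:=\{u\in U: u(x)\in K(x)\text{ a.e.\ in }\Omega\}.
\end{align}
\end{subequations}
Here $\eps y=\frac12(\nabla y+\nabla y^\top)$, the constant $\varrho\ge0$ is the density, and the spaces are $U=L^2(\Omega)^N$, $Y=\{y\in H_0^1(\Omega)^N:\nabla\cdot y=0\}$ and $W=Y\cap W_0^{1,r}(\Omega)^N$. The viscous stress is determined by a \emph{flow curve} $\tau$ through
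\[
\sigma(E)=\tau(|E|)\frac{E}{|E|},\qquad\sigma(0)=0 .
\]
Local optimality refers to the norm of $Y\times U$. The following hypotheses hold throughout.

\begin{assumption}\label{as:data}\leavevmode
\begin{enumerate}[(i)]
\item $\Omega\subset\R^N$, $N\in\{2,3\}$, is a bounded Lipschitz domain and $2\le r<\infty$, with $r<6$ if $N=3$.
\item The function $\tau:[0,\infty)\to[0,\infty)$ is locally Lipschitz, vanishes at $0$ and has one-sided derivatives $\tau'_\pm$ everywhere, where $\tau'_-(0):=\tau'_+(0)$. There are $0<\mu\le\bar\mu$ with $\mu(1+s)^{r-2}\le\tau'_\pm(s)\le\bar\mu(1+s)^{r-2}$ for all $s\ge0$.
\item The multifunction $K:\Omega\rightrightarrows\R^N$ is measurable with nonempty closed convex values, and $\Uad\ne\emptyset$.
\item $J:Y\times U\to\R$ is Fr\'echet differentiable.
\end{enumerate}
\end{assumption}

The problem of \cite{DQ} corresponds to $K(x)=\R^N$ and
\begin{equation}\label{eq:model}
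\begin{gathered}
r=2,\qquad\varrho=0,\qquad\tau(s)=\mu s+\nu\max(0,s-g),\\
J(y,u)=\tfrac12\norm{y-z_d}^2+\tfrac\alpha2\norm u^2,
\end{gathered}
\end{equation}
with $\nu,g,\alpha>0$ and $z_d\in U$. Assumption \ref{as:data} also admits the truncated power law $\tau(s)=s\max(1,s/g)^{r-2}$, and flow curves with infinitely many convex and concave kinks. For $\varrho>0$ we do not require uniqueness of the state, but we need one further hypothesis, Assumption \ref{as:Q}. It does not involve the kink set, and it holds for data of any size if the controls are unconstrained or subject to one-sided bounds.

The mechanism behind \eqref{eq:introsign} is as follows. Away from vertices, the control can be varied to first order in both senses of some direction $e(x)$. A rapidly oscillating force in this direction produces fine shear layers. These leave the velocity unchanged in the limit, but on the kink set they change the mean stress by an amount of one sign. This additional stress acts as a new control, and its optimality condition is \eqref{eq:introsign}. Incompressibility guarantees that every direction $e(x)$ can be used. Laminates and div-curl arguments are classical tools of homogenization \cite{Murat,Tartar}; we are not aware of an earlier use of laminates to prove strong stationarity.

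For differentiable constitutive laws, optimality systems can be found in \cite{Slawig,Arada}. We linearize in a weighted space, as in \cite{CF,Arada}. The use of localized adjoint states as test functions in Section \ref{s:limit} is familiar from proofs of C-stationarity, see \cite{HMW12}.

\emph{The paper is arranged as follows.} Section \ref{s:diff} treats the linearization of the state equation. Section \ref{s:B} contains the existence of minimizers and the primal optimality condition. In Section \ref{s:relax} we relax the linearized problem by laminates, regularize it and pass to the limit. Section \ref{s:strong} gives the strong stationarity system and the counterexample.

\emph{Notation.} We write $(\cdot,\cdot)$ and $\norm\cdot$ for the scalar product and norm of $L^2$, and $|\cdot|$ for the Euclidean norm, the Frobenius norm and the Lebesgue measure. By Korn's inequality we may use the norm $\norm v_Y:=\norm{\eps v}$. For a weight $w$, $L^2_w$ is the $L^2$ space of the measure $w\,dx$. We set $(\nabla q)_{ij}=\partial_jq_i$ and $a\odot\xi=\frac12(a\otimes\xi+\xi\otimes a)$. The metric projection onto a closed convex set $\mathcal C$ is $\Pi_{\mathcal C}$. The form $b(y,z,v)=\int_\Omega((y\cdot\nabla)z)\cdot v$ satisfies $b(y,z,v)=-b(y,v,z)$ on $Y$.

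\section{Directional differentiability and the linearized equation}\label{s:diff}

\subsection{The nonsmooth stress}
For a matrix $E\ne0$ with $s=|E|$, put
\[
n=\frac Es,\qquad\eta=\frac{\tau(s)}s,\qquad\beta=\frac{\tau'_+(s)+\tau'_-(s)}2,\qquad\gamma=\frac{\tau'_+(s)-\tau'_-(s)}2 .
\]
For $E=0$ put $n=0$, $\eta=\beta=\tau'_+(0)$ and $\gamma=0$. Given a slope $\vartheta\in\R$, define the symmetric linear map
\[
\CC_\vartheta H:=\eta\big(H-(n:H)n\big)+\vartheta\,(n:H)\,n .
\]

\begin{lemma}\label{le:stress}
The map $\sigma$ is directionally differentiable, with
\begin{equation}\label{eq:sigmaprime}
\sigma'(E;H)=\CC_\beta H+\gamma\,|n:H|\,n .
\end{equation}
There is $c_0>0$ such that, with $\underline\mu(E):=\max\{\mu,c_0(1+|E|)^{r-2}\}$,
\begin{align}
|\sigma'(E;H_1)-\sigma'(E;H_2)|&\le\bar\mu(1+|E|)^{r-2}|H_1-H_2|,\label{eq:s1}\\
(\sigma'(E;H_1)-\sigma'(E;H_2)):(H_1-H_2)&\ge\underline\mu(E)|H_1-H_2|^2,\label{eq:s2}\\
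|\sigma(E+H)-\sigma(E)|&\le\bar\mu(1+|E|+|H|)^{r-2}|H|,\label{eq:s3}\\
(\sigma(E+H)-\sigma(E)):H&\ge\underline\mu(E)|H|^2.\label{eq:s4}
\end{align}
\end{lemma}

\begin{proof}
Formula \eqref{eq:sigmaprime} follows from the chain rule if $E\ne0$ and from the definition if $E=0$. The map $\sigma'(E;\cdot)$ multiplies the component orthogonal to $n$ by $\eta$. On the component along $n$ it is piecewise linear with slopes $\tau'_\pm(s)$. Since $\eta$ is the mean of $\tau'$ over $[0,s]$, we have
$\mu\max\{1,2^{1-r}(1+s)^{r-2}\}\le\eta\le\bar\mu(1+s)^{r-2}$. This gives \eqref{eq:s1} and \eqref{eq:s2}.

The function $t\mapsto\sigma(E+tH)$ is continuous on $[0,1]$ with bounded right derivative, hence Lipschitz. Integrating its derivative gives \eqref{eq:s3}. It also gives \eqref{eq:s4} after decreasing $c_0$, because $|E+tH|\ge|E|/2$ on a subset of $[0,1]$ of measure at least $1/3$.
\end{proof}

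\subsection{Linearization of the state equation}
We write \eqref{eq:state} as $F(y)=u$ with $F:W\to W'$. From now on $(\bar y,\bar u)$ is a fixed feasible pair, and $n,\eta,\beta,\gamma,\CC_\vartheta$ are evaluated at $E=\eps\bar y(x)$. The \emph{kink set} is
\[
\cA:=\{x\in\Omega:\gamma(x)\ne0\}.
\]
Almost everywhere on $\cA$, the matrix $n$ is symmetric and trace-free with $|n|=1$.

Let $w:=(1+|\eps\bar y|)^{r-2}$. Then $w\ge1$, $w\in L^1(\Omega)$, $2|\gamma|\le\bar\mu w$, and $L^r\hookrightarrow L^2_w$ by H\"older's inequality. Let $\cD$ be the space of solenoidal fields in $C_c^\infty(\Omega)^N$. It is dense in $W$ and in $Y$ \cite[Section III.4]{Galdi}. We define $X$ as the closure of $\cD$ in the Hilbert space $\{v\in Y:\eps v\in L^2_w\}$, with norm $\norm v_X:=\norm{\eps v}_{L^2_w}$. Thus
\[
W\hookrightarrow X\hookrightarrow Y\hookrightarrow L^{\max(4,r)}(\Omega)^N ,
\]
and the last embedding is compact. For $r=2$ we have $W=X=Y$.

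The linearized operator $T:X\to X'$ is
\[
\langle T(z),v\rangle:=\int_\Omega\sigma'(\eps\bar y;\eps z):\eps v+\mathsf c(z,v),\qquad
\mathsf c(z,v):=\varrho\,b(z,\bar y,v)+\varrho\,b(\bar y,z,v).
\]
It is positively homogeneous, and it is Lipschitz by \eqref{eq:s1} and the estimate
\begin{equation}\label{eq:c}
|\mathsf c(z,v)|\le C\norm z_{L^4}\norm v_Y .
\end{equation}

Let $\cT$ be the closure in $U$ of $\R_+(\Uad-\bar u)$, and let $\cN$ be its polar cone. By \cite[Theorem 14.60]{RW},
\begin{equation}\label{eq:N}
\cN=\{\omega\in U:\omega(x)\in N_{K(x)}(\bar u(x))\text{ a.e.\ in }\Omega\}.
\end{equation}
The next hypothesis serves only to control the convective term.

\begin{assumption}\label{as:Q}
$Q(v):=\mu\norm v_Y^2+\varrho\,b(v,\bar y,v)>0$ for all $v\in Y\cap\cN$ with $v\ne0$.
\end{assumption}

\begin{remark}\label{re:Q}
Assumption \ref{as:Q} holds in each of the following cases.
\begin{enumerate}[(i)]
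\item $\varrho=0$.
\item The controls are unconstrained, or subject to one-sided bounds $u_i\le b_i(x)$, or only the component $u_N$ is constrained. Here $Y\cap\cN=\{0\}$. For one-sided bounds this follows from $\int_\Omega v=0$ for $v\in Y$. In the last case $v\in Y\cap\cN$ has only the component $v_N$, and $\partial_Nv_N=0$ forces $v=0$.
\item $\varrho\,C_4^2\norm{\eps\bar y}_{L^2(\Omega_a)}<\mu$, where $\Omega_a=\{x:\bar u(x)\in\partial K(x)\}$ and $C_4$ is the norm of the embedding $Y\hookrightarrow L^4$. Indeed, $b(v,\bar y,v)=\int_{\Omega_a}v\cdot(\eps\bar y)v$ for $v\in Y\cap\cN$.
\end{enumerate}
\end{remark}

There may be no solution operator to differentiate. We therefore connect the nonlinear and the linearized equation by correcting approximate solutions with a projected feedback.

\begin{lemma}\label{le:feedback}
Under Assumption \ref{as:Q} there are $M,\delta_0,c_*>0$ with the following property. Let $\mathcal C\subset U$ be closed and convex with $\Uad\subset\mathcal C$. Let $u_0\in\mathcal C$ and $v\in Y$ satisfy $\norm{u_0-\bar u}\le\delta_0$ and $\norm v_Y\le\delta_0$. Then $u:=\Pi_{\mathcal C}(u_0-Mv)$ satisfies
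\[
\norm{u-u_0}\le M\norm v,\qquad(u_0-u,v)\ge0,\qquad Q(v)+(u_0-u,v)\ge c_*\norm v_Y^2 .
\]
\end{lemma}

\begin{proof}
Set $\mathsf s(v):=\sup\{(\bar u-\omega,v):\omega\in\Uad,\ \norm{\omega-\bar u}\le1\}$. This function is nonnegative, positively homogeneous and Lipschitz on $U$. It vanishes only if $-v\in\cN$. We claim that for some $k\in\mathbb N$,
\begin{equation}\label{eq:Qs}
Q(v)+k\,\mathsf s(v)^2\ge k^{-1}\norm v_Y^2\qquad\forall v\in Y .
\end{equation}
Otherwise there are $v_k$ with $\norm{v_k}_Y=1$ that violate \eqref{eq:Qs}. A subsequence converges to some $v$, weakly in $Y$ and strongly in $L^4$. In the limit, $\mathsf s(v)=0$ and $\mu+\varrho\,b(v,\bar y,v)\le0$. Hence $-v\in\cN$, $v\ne0$ and $Q(-v)\le0$, contrary to Assumption \ref{as:Q}.

Let $M:=8k$. The projection is characterized by
\begin{equation}\label{eq:proj}
M(u-\omega,v)\le(u-u_0,\omega-u)\qquad\forall\omega\in\mathcal C .
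\end{equation}
The choice $\omega=u_0$ gives $\norm{u-u_0}^2\le M(u_0-u,v)$, and with it the first two assertions. Thus $\norm{u-\bar u}\le C\delta_0\le1$ for small $\delta_0$, and \eqref{eq:proj} implies
$\mathsf s(v)\le\norm{u-\bar u}\norm v+\frac2M\norm{u-u_0}$. Consequently
\[
k\,\mathsf s(v)^2\le2kC^2\delta_0^2\norm v^2+(u_0-u,v).
\]
For small $\delta_0$, inserting this in \eqref{eq:Qs} proves the last assertion with $c_*=1/(2k)$.
\end{proof}

\begin{proposition}\label{pr:correct}
Under Assumption \ref{as:Q} there is $C_1>0$ such that the following hold.
\begin{enumerate}[(a)]
\item For $z\in\cD$, $h\in\R_+(\Uad-\bar u)$ and small $t>0$ there are feasible pairs $(y_t,u_t)$ with
\[
\limsup_{t\downarrow0}\frac{\norm{y_t-\bar y-tz}_X+\norm{u_t-\bar u-th}}t\le C_1\norm{T(z)-h}_{X'} .
\]
\item For $(z,h)\in X\times\cT$ there is $(\tilde z,\tilde h)\in X\times\cT$ with $T(\tilde z)=\tilde h$ and
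\[
\norm{\tilde z-z}_X+\norm{\tilde h-h}\le C_1\norm{T(z)-h}_{X'} .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Put $y_0=\bar y+tz$, $u_0=\bar u+th$ and $R=F(y_0)-u_0$. For small $t$ we have $u_0\in\Uad$ and $\norm{u_0-\bar u}\le\delta_0$. By \eqref{eq:s3}, the quotients $(\sigma(\eps y_0)-\sigma(\eps\bar y))/t$ are bounded by a multiple of $w$, which belongs to $L^2_{1/w}$. Hence $R\in X'$, and dominated convergence gives
\begin{equation}\label{eq:residual}
R/t\to T(z)-h\quad\text{in }X' .
\end{equation}

Consider $G(v):=F(y_0+v)-\Pi_{\Uad}(u_0-Mv)$ on $B:=\{v\in W:\norm v_Y\le\delta_0\}$. The viscous part of $G$ is bounded, continuous and monotone. The other parts map weakly convergent sequences to strongly convergent ones and are bounded on $B$. So $G$ is pseudomonotone, and it is coercive on $B$ by Korn's inequality in $W_0^{1,r}$. By \cite[Chapter 2, Theorems 8.1 and 8.2]{Lions} there is $v\in B$ with $\langle G(v),v'-v\rangle\ge0$ for all $v'\in B$. Let $u:=\Pi_{\Uad}(u_0-Mv)$. The choice $v'=0$ yields
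\begin{equation}\label{eq:energy}
I+\varrho\,b(v,y_0,v)+(u_0-u,v)\le\norm R_{X'}\norm v_X,
\end{equation}
where $I:=\int_\Omega(\sigma(\eps y_0+\eps v)-\sigma(\eps y_0)):\eps v$.

Take $t$ so small that $t\norm{\eps z}_{L^\infty}\le\frac12$ and $t\varrho\,|b(v',z,v')|\le\frac{c_*}2\norm{v'}_Y^2$ for all $v'\in Y$. By \eqref{eq:s4},
\[
I\ge\mu\norm v_Y^2\qquad\text{and}\qquad I\ge2^{2-r}c_0\norm v_X^2 .
\]
The first bound, \eqref{eq:energy} and Lemma \ref{le:feedback} give $\frac{c_*}2\norm v_Y^2\le\norm R_{X'}\norm v_X$. The second bound and \eqref{eq:energy} give $2^{2-r}c_0\norm v_X^2\le\norm R_{X'}\norm v_X+C\norm v_Y^2$. Together,
\[
\norm v_X+\norm{u-u_0}\le C_1\norm R_{X'},
\]
with $C_1$ independent of $z$, $h$ and $t$. For small $t$ the point $v$ is therefore interior to $B$, so $G(v)=0$. The pair $(y_t,u_t):=(y_0+v,u)$ is feasible, and \eqref{eq:residual} completes the proof of (a).

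(b) By positive homogeneity we may assume that $h$ and $R:=T(z)-h$ are as small as we wish. Put $\mathcal C=\bar u+\cT$ and $u_0=\bar u+h$. We repeat the argument with
\[
G(v):=T(z+v)+\bar u-\Pi_{\mathcal C}(u_0-Mv)\quad\text{on }\{v\in X:\norm v_Y\le\delta_0\}.
\]
Inequality \eqref{eq:energy} now holds with $\bar y$ in place of $y_0$, with $u=\Pi_{\mathcal C}(u_0-Mv)$ and with
$I=\int_\Omega(\sigma'(\eps\bar y;\eps z+\eps v)-\sigma'(\eps\bar y;\eps z)):\eps v$.
The two lower bounds for $I$ follow from \eqref{eq:s2}. As before $G(v)=0$, and $(\tilde z,\tilde h):=(z+v,u-\bar u)$ has the required properties.
\end{proof}

\section{Existence of minimizers and B-stationarity}\label{s:B}
We first record that the problem is solvable for the tracking functional.

\begin{theorem}
If $J$ is the functional in \eqref{eq:model}, then \eqref{eq:P} has a global minimizer.
\end{theorem}

\begin{proof}
The operator $F$ is pseudomonotone and coercive, hence surjective \cite[Chapter 2, Theorem 2.7]{Lions}. So feasible pairs exist. A minimizing sequence $(y_k,u_k)$ is bounded in $W\times U$, and we may assume that it converges weakly to $(y,u)\in W\times\Uad$. Since $\langle F(y_k),y_k-y\rangle=(u_k,y_k-y)\to0$, pseudomonotonicity gives $F(y)=u$. Weak lower semicontinuity of $J$ concludes the proof.
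\end{proof}

Let $J_y\in Y'$ and $J_u\in U$ denote the partial derivatives of $J$ at $(\bar y,\bar u)$.

\begin{definition}
The pair $(\bar y,\bar u)$ is \emph{B-stationary} if $J_yz+(J_u,h)\ge0$ for all $(z,h)\in X\times\cT$ with $T(z)=h$.
\end{definition}

For the model \eqref{eq:model}, the equation $T(z)=h$ characterizes the directional derivative of the solution operator \cite[Theorem 2.3]{DQ}, so this is the usual notion.

\begin{theorem}[B-stationarity]\label{th:B}
Let Assumption \ref{as:Q} hold. If $(\bar y,\bar u)$ is a local minimizer, then it is B-stationary. If it is B-stationary, then there is $\Lambda\ge0$ with
\begin{equation}\label{eq:penalty}
J_yz+(J_u,h)+\Lambda\norm{T(z)-h}_{X'}\ge0\qquad\forall(z,h)\in X\times\cT .
\end{equation}
\end{theorem}

\begin{proof}
Let $\Lambda:=C_1\max\{\norm{J_y}_{X'},\norm{J_u}\}$. At a local minimizer, the pairs of Proposition \ref{pr:correct}(a) satisfy $J(y_t,u_t)-J(\bar y,\bar u)\ge0$ for small $t$. Dividing by $t$ and letting $t\downarrow0$ gives \eqref{eq:penalty} for $z\in\cD$ and $h\in\R_+(\Uad-\bar u)$. By continuity, \eqref{eq:penalty} holds on $X\times\cT$, and this implies B-stationarity. At a B-stationary point we have $J_y\tilde z+(J_u,\tilde h)\ge0$ for the pair of Proposition \ref{pr:correct}(b), which gives \eqref{eq:penalty}.
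\end{proof}

\section{Optimality conditions: Relaxation and regularization}\label{s:relax}
Throughout this section we assume \eqref{eq:penalty}. The candidates for the adjoint state form the convex and weakly compact set
\[
P:=\{p\in X:\norm p_X\le\Lambda,\ -(J_u+p)\in\cN\}.
\]
Duality provides a multiplier for each single direction. Our task is to find one that works for all directions.

\begin{lemma}\label{le:minimax}
For every $z\in X$ there is $p\in P$ with $J_yz\ge\langle T(z),p\rangle$.
\end{lemma}

\begin{proof}
By \eqref{eq:penalty},
\[
\inf_{h\in\cT}\ \max_{\norm p_X\le\Lambda}\ \big\{J_yz-\langle T(z),p\rangle+(J_u+p,h)\big\}\ge0 .
\]
The expression in braces is affine and continuous in each of $h$ and $p$, and the ball is weakly compact. By the minimax theorem \cite{Sion}, there is one $p$ in the ball for which it is nonnegative for all $h\in\cT$. As $\cT$ is a cone, $p\in P$. Now take $h=0$.
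\end{proof}

\subsection{Free directions of the control}
The \emph{vertex set} is
\[
\cV:=\{x\in\Omega:\bar u(x)\text{ is a vertex of }K(x)\}.
\]
The multifunction $x\mapsto N_{K(x)}(\bar u(x))$ is measurable, so it has a countable, pointwise dense family of measurable selections \cite[Theorems 14.26 and 14.5]{RW}. Apply the Gram--Schmidt procedure pointwise to this family and then to the standard basis. This shows that $\cV$ is measurable and, by \eqref{eq:N}, yields a measurable field $e$ with
\begin{equation}\label{eq:e}
|e|=1\text{ in }\Omega\setminus\cV,\qquad e=0\text{ in }\cV,\qquad e\cdot\omega=0\text{ a.e.\ for every }\omega\in\cN .
\end{equation}
In particular, $e\cdot(p_1-p_2)=0$ a.e.\ for $p_1,p_2\in P$. We need to differentiate this identity, although $e$ is only measurable.

\begin{lemma}\label{le:kappa}
There is a measurable function $\kappa:\Omega\to[0,\infty)$ such that every $q\in H^1(\Omega)^N$ with $e\cdot q=0$ a.e.\ satisfies
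\begin{equation}\label{eq:kappa}
|(\nabla q)^\top e|\le\kappa\,|q|\quad\text{a.e.\ in }\Omega .
\end{equation}
\end{lemma}

\begin{proof}
These fields $q$ form a closed subspace of $H^1(\Omega)^N$. Choose a dense sequence $(q^j)$ in it and fix representatives of all $q^j$ and $\nabla q^j$. At almost every $x_0$, the field $e$ is approximately continuous and each $q^j$ is approximately differentiable with derivative $\nabla q^j(x_0)$ \cite[Sections 1.7 and 6.1]{EG}. Fix such a point, and let $q$ be a finite real linear combination of the $q^j$ with $q(x_0)=0$. Then
\[
0=e(x)\cdot q(x)=e(x_0)\cdot\nabla q(x_0)(x-x_0)+o(|x-x_0|)
\]
as $x\to x_0$ in a set of density one at $x_0$. This forces $\nabla q(x_0)^\top e(x_0)=0$.

On finite linear combinations, the linear map $q\mapsto\nabla q(x_0)^\top e(x_0)$ therefore factors through $q\mapsto q(x_0)\in\R^N$. A linear map on a subspace of $\R^N$ is bounded, so
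\[
\kappa(x_0):=\sup_j\frac{|\nabla q^j(x_0)^\top e(x_0)|}{|q^j(x_0)|}<\infty,
\]
with the convention $0/0=0$. Set $\kappa=0$ at the remaining points. Then $\kappa$ is measurable and \eqref{eq:kappa} holds for all $q^j$. For general $q$, take a sequence of the $q^j$ that converges to $q$ almost everywhere together with its gradients.
\end{proof}

The next lemma selects the normal of the layers. It relies on $\operatorname{tr}n=0$.

\begin{lemma}\label{le:xi}
There is a unit vector $\xi\in\R^N$ such that, with $\Pi:=I-\xi\otimes\xi$,
\[
\Pi e\cdot n\xi\ne0\quad\text{a.e.\ in }\cA\setminus\cV .
\]
\end{lemma}

\begin{proof}
For $x\in\cA\setminus\cV$ consider the homogeneous cubic polynomial
\[
\pi_x(\xi):=|\xi|^2\,e\cdot n\xi-(e\cdot\xi)(\xi\cdot n\xi).
\]
For unit vectors it equals $\Pi e\cdot n\xi$. Suppose that $\pi_x\equiv0$. Taking $\xi\perp e$ shows that $ne=\lambda e$ for some $\lambda\in\R$. Then $\pi_x(\xi)=(e\cdot\xi)(\lambda|\xi|^2-\xi\cdot n\xi)$, so $n=\lambda I$. This contradicts $\operatorname{tr}n=0$ and $|n|=1$. Hence the zeros of $\pi_x$ form a null set in $\R^N$. By Fubini's theorem, almost every $\xi$ satisfies $\pi_x(\xi)\neq0$ for almost every $x\in\cA\setminus\cV$. We normalize one such $\xi$.
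\end{proof}

\subsection{Relaxation by laminates}
Let
\[
Z:=\{\zeta\in L^2_w:\zeta\ge0\text{ a.e.},\ \zeta=0\text{ a.e.\ outside }\cA\setminus\cV\}.
\]
The central step of the paper shows that Lemma \ref{le:minimax} remains true when a stress $\gamma\zeta n$ with $\zeta\in Z$ is added to the linearized equation.

\begin{theorem}\label{th:relax}
For all $(z,\zeta)\in X\times Z$,
\[
\Psi(z,\zeta):=\max_{p\in P}\Big\{J_yz-\langle T(z),p\rangle-\int_\Omega\gamma\zeta\,n:\eps p\Big\}\ge0 .
\]
\end{theorem}

\begin{proof}
By Lemmas \ref{le:kappa} and \ref{le:xi}, the sets
\[
\Omega_j:=\{x\in\cA\setminus\cV: w\le j,\ \kappa\le j,\ |\Pi e\cdot n\xi|\ge1/j\}
\]
increase to $\cA\setminus\cV$ up to a null set. Since $\Psi$ is Lipschitz, we may assume that $\zeta$ vanishes outside one fixed $\Omega_j$.

\textbf{Step 1: The amplitude.} On $\Omega_j$ define
\begin{gather*}
t:=n:\eps z,\qquad d:=|t|+\zeta,\qquad\ell:=(\beta-\eta)d+\gamma t,\\
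c_1:=\frac{\frac12\eta d+\ell\,|\Pi n\xi|^2}{\Pi e\cdot n\xi},\qquad
a:=\frac2\eta\,\Pi(c_1e-\ell\,n\xi),\qquad D:=\eta\,a\odot\xi+\ell\,n .
\end{gather*}
Extend $c_1$, $a$ and $D$ by zero. By the definition of $\Omega_j$, they belong to $L^2_w\subset L^2$. We have $a\cdot\xi=0$, and the choice of $c_1$ gives $n:(a\odot\xi)=a\cdot n\xi=d$ on $\Omega_j$. As $d\ge|t|$, we also have $|t\pm d|=d\pm t$. Inserting this in \eqref{eq:sigmaprime}, we find
\begin{equation}\label{eq:twophase}
\sigma'(\eps\bar y;\eps z\pm a\odot\xi)=\sigma'(\eps\bar y;\eps z)+\gamma\zeta n\pm D\quad\text{a.e.\ in }\Omega .
\end{equation}
Moreover, $\Pi D\xi=\frac12\eta a+\ell\,\Pi n\xi=c_1\Pi e$ on $\Omega_j$. Hence $D\xi=c_1e+c_2\xi$ in $\Omega$ for some $c_2\in L^2$. Equivalently,
\begin{equation}\label{eq:split}
D=c_1\,e\otimes\xi+c_2I+D_0,\qquad D_0\in L^2,\quad D_0\xi=0 .
\end{equation}

\textbf{Step 2: The oscillating velocity.} Let $\chi$ be the $1$-periodic function equal to $1$ on $[0,\frac12)$ and to $-1$ on $[\frac12,1)$. Put $\chi_k(x):=\chi(k\xi\cdot x)$, so that $\chi_k\to0$ weakly-$*$ in $L^\infty(\Omega)$. We claim that there are $v_k\in W$ with
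\begin{equation}\label{eq:vk}
\eps v_k-\chi_k\,a\odot\xi\to0\quad\text{in }L^2_w .
\end{equation}
Let $\varphi\in W^{2,\infty}(\R)$ be periodic with $\varphi''=\chi$. For $\tilde a\in C_c^\infty(\Omega;\xi^\perp)$, the field
\[
k^{-1}\varphi'(k\xi\cdot x)\,\tilde a+k^{-2}\varphi(k\xi\cdot x)\big((\xi\cdot\nabla)\tilde a-(\nabla\cdot\tilde a)\,\xi\big)
\]
is Lipschitz, compactly supported and solenoidal. Its symmetrized gradient equals $\chi_k\,\tilde a\odot\xi+O(1/k)$ uniformly. Since $w\in L^1$, such fields $\tilde a$ are dense in $L^2_w(\Omega;\xi^\perp)$, and a diagonal argument gives \eqref{eq:vk}.

In particular, $v_k\to0$ weakly in $Y$ and strongly in $L^4$. From \eqref{eq:s1}, \eqref{eq:twophase} and \eqref{eq:vk} we obtain
\begin{equation}\label{eq:stressk}
\sigma'(\eps\bar y;\eps z+\eps v_k)-\sigma'(\eps\bar y;\eps z)-\gamma\zeta n-\chi_kD\to0\quad\text{in }L^2_{1/w}.
\end{equation}

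\textbf{Step 3: Compensated compactness.} By Lemma \ref{le:minimax} there are $p_k\in P$ with
\begin{equation}\label{eq:pk}
J_y(z+v_k)\ge\langle T(z+v_k),p_k\rangle .
\end{equation}
Along a subsequence, $p_k\rightharpoonup p\in P$ in $X$. We show that
\begin{equation}\label{eq:cc}
\int_\Omega\chi_kD:\eps p_k\to0 .
\end{equation}
Put $q_k:=p_k-p$. These fields are solenoidal and bounded in $H^1$, tend to zero in $L^2$, and satisfy $e\cdot q_k=0$. Since $\int_\Omega\chi_kD:\eps p\to0$ and $D$ is symmetric, it suffices to consider $\int_\Omega\chi_kD:\nabla q_k$. We treat the three terms of \eqref{eq:split} in turn.

For the first term, Lemma \ref{le:kappa} and the bound $\kappa\le j$ on $\Omega_j$ give
\[
\Big|\int_\Omega\chi_kc_1\,e\cdot(\nabla q_k)\xi\Big|\le j\norm{c_1}\norm{q_k}\to0 .
\]
The second term vanishes because $I:\nabla q_k=0$. For the third, let $\tilde D\in C_c^\infty(\Omega;\R^{N\times N})$ satisfy $\tilde D\xi=0$. As $\chi_k$ depends only on $\xi\cdot x$, the row-wise divergence of $\chi_k\tilde D$ is $\chi_k\operatorname{Div}\tilde D$. Therefore
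\[
\int_\Omega\chi_k\tilde D:\nabla q_k=-\int_\Omega\chi_k\operatorname{Div}\tilde D\cdot q_k\to0 .
\]
Such fields $\tilde D$ approximate $D_0$ in $L^2$, and $\chi_k\nabla q_k$ is bounded in $L^2$. This proves \eqref{eq:cc}.

Using \eqref{eq:c}, \eqref{eq:stressk} and \eqref{eq:cc}, we can pass to the limit in \eqref{eq:pk}. The result is $J_yz\ge\langle T(z),p\rangle+\int_\Omega\gamma\zeta\,n:\eps p$.
\end{proof}

\subsection{The regularized system}
We now smooth the relaxed problem. Since the smoothing comes after the relaxation, the variable $\zeta$ remains available and produces a sign condition.

\begin{proposition}\label{pr:reg}
For every $\delta>0$ there are $p_\delta\in P$ and a measurable $\vartheta_\delta$ with $|\vartheta_\delta-\beta|\le|\gamma|$ such that
\begin{align}
\Big|\int_\Omega\CC_{\vartheta_\delta}\eps p_\delta:\eps v+\mathsf c(v,p_\delta)-J_yv\Big|&\le\delta\norm v_X&&\forall v\in X,\label{eq:reg1}\\
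\int_\Omega\gamma\zeta\,n:\eps p_\delta&\le\delta\norm\zeta_{L^2_w}&&\forall\zeta\in Z.\label{eq:reg2}
\end{align}
\end{proposition}

\begin{proof}
Define $T_\delta:X\times L^2_w\to X'$ by
\[
\langle T_\delta(z,\zeta),p\rangle:=\int_\Omega\CC_\beta\eps z:\eps p+\int_\Omega\gamma\Big(\sqrt{(n:\eps z)^2+\delta^2}+\zeta\Big)\,n:\eps p+\mathsf c(z,p).
\]
This map is Lipschitz, and it is G\^ateaux differentiable by dominated convergence. The function
\[
\Theta_\delta(f):=\max_{p\in P}\Big\{\langle f,p\rangle-\frac\delta2\norm p_X^2\Big\},\qquad f\in X',
\]
is the conjugate of a strongly convex function. It is therefore Fr\'echet differentiable, and its derivative is the unique maximizer. Thus
$\Psi_\delta(z,\zeta):=J_yz+\Theta_\delta(-T_\delta(z,\zeta))$
is continuous and G\^ateaux differentiable. Since $P$ is bounded and $w\in L^1$, we have $|\Psi_\delta-\Psi|\le C\delta$ on $X\times Z$. By Theorem \ref{th:relax}, $\Psi_\delta$ is bounded below on this complete metric space.

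Ekeland's principle \cite{Ekeland} provides $(z_\delta,\zeta_\delta)\in X\times Z$ with
\[
\Psi_\delta(z,\zeta)\ge\Psi_\delta(z_\delta,\zeta_\delta)-\delta\big(\norm{z-z_\delta}_X+\norm{\zeta-\zeta_\delta}_{L^2_w}\big)\qquad\forall(z,\zeta)\in X\times Z .
\]
Let $p_\delta$ be the maximizer for $f=-T_\delta(z_\delta,\zeta_\delta)$, and set
\[
\vartheta_\delta:=\beta+\gamma\,\frac{n:\eps z_\delta}{\sqrt{(n:\eps z_\delta)^2+\delta^2}} .
\]
Differentiating in the directions $(\pm v,0)$ gives \eqref{eq:reg1}. Since $Z$ is a convex cone, the directions $(0,\zeta)$ with $\zeta\in Z$ are also admissible, and they give \eqref{eq:reg2}.
\end{proof}

\subsection{Passage to the limit}\label{s:limit}
The product $\vartheta_\delta\,n:\eps p_\delta$ has two factors that converge only weakly. The approximate adjoint equation shows that its limit has the same form.

\begin{lemma}\label{le:limit}
Let $p_\delta\rightharpoonup p$ in $X$ along a sequence $\delta\to0$. Then there is a measurable $\vartheta$ with $|\vartheta-\beta|\le|\gamma|$ such that $\CC_{\vartheta_\delta}\eps p_\delta\rightharpoonup\CC_\vartheta\eps p$ in $L^2_{1/w}$ along a subsequence.
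\end{lemma}

\begin{proof}
Put $\beta_0:=\beta-|\gamma|>0$ and $\psi_\delta:=(\vartheta_\delta-\beta_0)\,n:\eps p_\delta$. The functions $\psi_\delta$ vanish outside $\cA$ and are bounded in $L^2_{1/w}$. Along a subsequence, $\psi_\delta\rightharpoonup\psi$ and
\[
\Sigma_\delta:=\CC_{\vartheta_\delta}\eps p_\delta=\CC_{\beta_0}\eps p_\delta+\psi_\delta n\ \rightharpoonup\ \Sigma:=\CC_{\beta_0}\eps p+\psi n\quad\text{in }L^2_{1/w}.
\]

Fix $0\le\phi\in C_c^\infty(\Omega)$. Let $\mathcal B$ be Bogovskii's operator, a bounded linear right inverse of the divergence from the functions of mean zero in $L^r(\Omega)$ to $W_0^{1,r}(\Omega)^N$ \cite[Section III.3]{Galdi}. For $q\in\cD$, the field $L_\phi q:=\phi q-\mathcal B(q\cdot\nabla\phi)$ belongs to $W$, and
\[
\norm{\eps(L_\phi q)-\phi\,\eps q}_{L^2_w}\le C\norm q_{L^r}.
\]
So $L_\phi$ extends to a bounded operator on $X$ with the same estimate. Test \eqref{eq:reg1} with $L_\phi(p_\delta-p)$, which tends to zero weakly in $X$. By \eqref{eq:c} and the compact embedding $X\hookrightarrow L^{\max(4,r)}$, we get $\int_\Omega\phi\,\Sigma_\delta:\eps(p_\delta-p)\to0$. Hence
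\begin{equation}\label{eq:divcurl}
\int_\Omega\phi\,\Sigma_\delta:\eps p_\delta\to\int_\Omega\phi\,\Sigma:\eps p .
\end{equation}

On the other hand, $0\le\vartheta_\delta-\beta_0\le2|\gamma|$ implies
\[
\int_\Omega\phi\,\Sigma_\delta:\eps p_\delta\ge\int_\Omega\phi\,\CC_{\beta_0}\eps p_\delta:\eps p_\delta+\int_{\cA}\phi\,\frac{\psi_\delta^2}{2|\gamma|} .
\]
Both terms on the right are convex and, by Fatou's lemma, lower semicontinuous. So they are weakly lower semicontinuous, and \eqref{eq:divcurl} gives
$\int_{\cA}\phi\,\psi\,n:\eps p\ge\int_{\cA}\phi\,\psi^2/(2|\gamma|)$.
As $\phi$ is arbitrary and $\psi=0$ outside $\cA$,
\[
\psi^2\le2|\gamma|\,\psi\,n:\eps p\quad\text{a.e.\ in }\Omega .
\]
Where $n:\eps p=0$ this means $\psi=0$, and we set $\vartheta:=\beta$. Elsewhere it means $0\le\psi/(n:\eps p)\le2|\gamma|$, and we set $\vartheta:=\beta_0+\psi/(n:\eps p)$.
\end{proof}

\section{Strong stationarity}\label{s:strong}
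We can now prove the main result. Recall that Assumption \ref{as:Q} is automatic for $\varrho=0$.

\begin{theorem}\label{th:main}
Let $(\bar y,\bar u)$ be a local minimizer or a B-stationary point of \eqref{eq:P}, and let Assumption \ref{as:Q} hold. Then there are $p\in X$ and a measurable function $\vartheta$ such that
\begin{subequations}\label{eq:system}
\begin{align}
&\int_\Omega\CC_\vartheta\eps p:\eps v+\varrho\,b(v,\bar y,p)+\varrho\,b(\bar y,v,p)=J_yv&&\forall v\in X,\label{eq:adj}\\
&\vartheta\text{ lies between }\tau'_-(|\eps\bar y|)\text{ and }\tau'_+(|\eps\bar y|)&&\text{a.e.\ in }\Omega,\label{eq:clarke}\\
&-(J_u+p)(x)\in N_{K(x)}(\bar u(x))&&\text{a.e.\ in }\Omega,\label{eq:grad}\\
&\big(\tau'_+(|\eps\bar y|)-\tau'_-(|\eps\bar y|)\big)\,\eps\bar y:\eps p\le0&&\text{a.e.\ in }\Omega\setminus\cV.\label{eq:sign}
\end{align}
\end{subequations}
\end{theorem}

\begin{proof}
By Theorem \ref{th:B}, the results of Section \ref{s:relax} apply. Since $P$ is weakly compact, the multipliers of Proposition \ref{pr:reg} converge weakly to some $p\in P$ along a sequence $\delta\to0$. By \eqref{eq:N}, this gives \eqref{eq:grad}. Lemma \ref{le:limit} and \eqref{eq:reg1} give \eqref{eq:adj} and \eqref{eq:clarke}. From \eqref{eq:reg2} we obtain $\int_\Omega\gamma\zeta\,n:\eps p\le0$ for all $\zeta\in Z$. Thus $\gamma\,n:\eps p\le0$ a.e.\ in $\cA\setminus\cV$. As $\gamma=0$ outside $\cA$, this is \eqref{eq:sign}.
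\end{proof}

We call $(\bar y,\bar u)$ \emph{strongly stationary} if \eqref{eq:system} has a solution for which \eqref{eq:sign} holds a.e.\ in $\Omega$. The next theorem shows that this system retains all the primal information.

\begin{theorem}\label{th:equiv}
A strongly stationary point is B-stationary, and its adjoint state satisfies
\begin{equation}\label{eq:alldirections}
J_yz\ge\langle T(z),p\rangle\qquad\forall z\in X .
\end{equation}
If Assumption \ref{as:Q} holds and $|\cA\cap\cV|=0$, then B-stationarity and strong stationarity are equivalent. The latter condition is satisfied whenever the sets $K(x)$ have no vertices.
\end{theorem}

\begin{proof}
Write $\vartheta=\beta+\gamma\theta$ with $|\theta|\le1$. By \eqref{eq:adj} and \eqref{eq:sigmaprime},
\[
J_yz-\langle T(z),p\rangle=\int_\Omega\big(\theta\,n:\eps z-|n:\eps z|\big)\,\big(\gamma\,n:\eps p\big).
\]
Both factors are nonpositive, which proves \eqref{eq:alldirections}. If $T(z)=h\in\cT$, then \eqref{eq:alldirections} and \eqref{eq:grad} give $J_yz+(J_u,h)\ge(p+J_u,h)\ge0$. The converse follows from Theorem \ref{th:main}.
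\end{proof}

For the model of \cite{DQ}, Theorem \ref{th:main} requires no hypothesis on the minimizer.

\begin{corollary}\label{co:model}
Let $(\bar y,\bar u)$ be a local minimizer of \eqref{eq:P} with the data \eqref{eq:model} and any $K$ as in Assumption \ref{as:data}. Then there are $p\in Y$, $\lambda\in L^2(\Omega;\R^{N\times N})$ and a measurable $\theta:\Omega\to[0,1]$ such that
\begin{align*}
&\mu(\eps p,\eps v)+\nu(\lambda,\eps v)=(\bar y-z_d,v)&&\forall v\in Y,\\
&\bar u(x)=\Pi_{K(x)}\big(-p(x)/\alpha\big)&&\text{a.e.\ in }\Omega,\\
&\lambda=0&&\text{a.e.\ in }\{|\eps\bar y|<g\},\\
&\lambda=\Big(1-\frac g{|\eps\bar y|}\Big)\eps p+\frac{g\,(\eps\bar y:\eps p)}{|\eps\bar y|^3}\,\eps\bar y&&\text{a.e.\ in }\{|\eps\bar y|>g\},\\
&\lambda=\theta g^{-2}(\eps\bar y:\eps p)\,\eps\bar y&&\text{a.e.\ in }\cA=\{|\eps\bar y|=g\},\\
&\eps\bar y:\eps p\le0&&\text{a.e.\ in }\cA\setminus\cV.
\end{align*}
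\end{corollary}

\begin{proof}
Apply Theorem \ref{th:main}, and define $\theta$ and $\lambda$ by $\vartheta=\mu+\nu\theta$ and $\CC_\vartheta\eps p=\mu\,\eps p+\nu\lambda$.
\end{proof}

\begin{remark}
The last two relations imply that, a.e.\ in $\cA\setminus\cV$,
\[
\lambda:H\ge g^{-2}\max(0,\eps\bar y:H)\,\eps\bar y:\eps p\qquad\forall H\in\R^{N\times N}.
\]
If $K(x)=\R^N$, then $\cV=\emptyset$ and $p=-\alpha\bar u$. Taking $H=\eps v(x)$ and integrating over $\cA$ gives \cite[Theorem 5.1]{DQ}.

The density property \cite[Lemma 5.1]{DQ}, on which that theorem rests, can fail for constraints without vertices. Let $N=3$ and $K(x)=\{0\}\times\{0\}\times\R$. Then $\cT$ annihilates the infinite-dimensional space $\{v\in Y:v_3=0\}$. Since $T:Y\to Y'$ is a homeomorphism, the linearized states $T^{-1}(\cT)$ are not dense in $Y$. All local minimizers are nevertheless strongly stationary.
\end{remark}

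Finally, we show that $\cV$ cannot be omitted from \eqref{eq:sign}, whatever the shape of the vertex.

\begin{theorem}\label{th:sharp}
For a nonempty closed convex set $K_0\subset\R^N$, the following are equivalent.
\begin{enumerate}[(i)]
\item $K_0$ has no vertex.
\item For every $\Omega$, all data \eqref{eq:model} and every $u_0\in L^\infty(\Omega)^N$, all local minimizers of \eqref{eq:P} with $K(x)=u_0(x)+K_0$ are strongly stationary.
\end{enumerate}
More precisely, let $K_0$ have a vertex, let $\Omega$ be the unit ball and let $\nu/\mu>0$ be sufficiently small. Then for all $g,\alpha>0$ there are $z_d$ and $u_0$ such that the problem has a unique global minimizer, and this minimizer is not strongly stationary.
\end{theorem}

\begin{proof}
Theorem \ref{th:main} shows that (i) implies (ii), so it remains to construct the example. After a translation, $0$ is a vertex of $K_0$. The convex cone $N_{K_0}(0)$ has interior points, so it contains a closed ball of radius one, with center $-\omega_0$, say. Then
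\begin{equation}\label{eq:pointed}
\omega_0\cdot h\ge|h|\qquad\forall h\in K_0 .
\end{equation}

\textbf{Step 1: The data.} Choose $\psi\in C_c^\infty(\Omega)$ equal to $gx_2^2/\sqrt2$ near the origin. Let $\bar y:=(\partial_2\psi,-\partial_1\psi)$, with third component zero if $N=3$. Then $\bar y\in\cD$ and $|\eps\bar y|=g$ near the origin, so $|\cA|>0$. The field $f:=-\operatorname{Div}\sigma(\eps\bar y)$ is bounded. For a constant $L>0$ to be chosen, put
\[
\bar u:=u_0:=f+L\omega_0 .
\]
Constant fields are orthogonal to $Y$, so $(\bar y,\bar u)$ is feasible.

The operator $T:Y\to Y'$ is Lipschitz and strongly monotone. Hence there is $\hat z\in Y$ with $T(\hat z)=-T(\bar y)$. Since
\[
\langle T(\bar y)+T(-\bar y),\bar y\rangle=\nu g^2|\cA|>0,
\]
we have $\hat z\ne-\bar y$. Set $z_d:=2\bar y+\hat z$. This target does not depend on $L$.

\textbf{Step 2: Strong stationarity fails.} Suppose that it holds. Adding \eqref{eq:alldirections} for $z=\bar y$ and $z=\hat z$ gives the contradiction
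\[
0\le(\bar y-z_d,\bar y+\hat z)=-\norm{\bar y+\hat z}^2<0 .
\]

\textbf{Step 3: Global optimality.} Let $(y,\bar u+h)$ be feasible. We have $\sigma(E)=\mu E+\nu\,\mathsf m(E)$, where $\mathsf m$ is the identity minus the projection onto the ball of radius $g$. The map $\mathsf m$ is $1$-Lipschitz. So there is a measurable field $\mathbb M$ of linear maps of norm at most one with $\mathsf m(\eps y)-\mathsf m(\eps\bar y)=\mathbb M\,\eps(y-\bar y)$. Subtracting the two state equations gives
\begin{equation}\label{eq:secant}
\big((\mu+\nu\mathbb M)\eps(y-\bar y),\eps v\big)=(h,v)\qquad\forall v\in Y .
\end{equation}

We use the $W^{1,4}$ theory of the Stokes system on the ball \cite[Theorem IV.6.1]{Galdi}, together with $L^2\hookrightarrow W^{-1,4}$. It provides $C_S>0$ such that, for $\Phi\in L^4$ and $f_0\in U$, the solution $q\in Y$ of $(\eps q,\eps v)=(\Phi,\eps v)+(f_0,v)$, $v\in Y$, lies in $W_0^{1,4}$ and satisfies $\norm{\eps q}_{L^4}\le C_S(\norm\Phi_{L^4}+\norm{f_0})$. Let $\nu/\mu\le1/(2C_S)$. By the contraction principle, the equation
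\[
\big((\mu+\nu\mathbb M^*)\eps q,\eps v\big)=(\bar y-z_d,v)\qquad\forall v\in Y
\]
has a solution $q\in Y\cap W_0^{1,4}$ with $\norm{\eps q}_{L^4}\le2C_S\norm{\bar y-z_d}/\mu$. As $N<4$, we get $\norm q_{L^\infty}\le C_2$, with $C_2$ independent of $h$ and $L$. Testing \eqref{eq:secant} with $q$ shows that $(\bar y-z_d,y-\bar y)=(h,q)$. With \eqref{eq:pointed} we conclude that
\begin{align*}
J(y,\bar u+h)-J(\bar y,\bar u)&\ge(h,q)+\alpha(\bar u,h)+\frac\alpha2\norm h^2\\
&\ge\big(\alpha L-\alpha\norm f_{L^\infty}-C_2\big)\norm h_{L^1}+\frac\alpha2\norm h^2 .
\end{align*}
For $L\ge\norm f_{L^\infty}+C_2/\alpha$, the pair $(\bar y,\bar u)$ is the unique global minimizer.
\end{proof}

\end{document}
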